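\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\tg}{\mathrm{tag}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries The First Deletion: Exact Safety Thresholds for Verifiable Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
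\maketitle

\begin{abstract}
In the CASP framework of Li and Hai, a predictor proposes parts of an instance to discard, and a
polynomial-time verifier confirms that the optimum grows by at most a stated factor. We determine
how small this factor can be for Set Cover when the predictor has unlimited power and needs to
delete only \emph{one} set. On $n$ elements the threshold is $\ln n$, and it is all-or-nothing.
At factor $1+\ln n$, the LP certifies the deletion of all but $n$ sets. At factor
$(1-\eps)\ln n$, unless $\NP=\coNP$, every sound verifier rejects every deletion on infinitely
many instances with at least $n^C$ sets, for any constant $C$. When each element lies in at most
$f$ sets, the threshold is $\max\{4/3,f-1\}$, strictly below the factor $f$ of the LP-threshold
certificate. A deterministic algorithm comes within any $\eps$ of it, and under the Unique Games
Conjecture no verifier beats it unless $\NP=\coNP$. In particular, the threshold for excluding
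one vertex from a vertex cover is $4/3$. Our construction also raises the lower bound for
polynomial lossy kernels of Set Cover, parameterized by $n$, from every constant to the optimal
$(1-\eps)\ln n$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
\citet{casp} make learned problem reduction safe by checking it. In their framework, CASP, a
pruning is applied only if it comes with a certificate that a verifier accepts, and it is called
$\rho$-safe if it raises the optimum by a factor of at most $\rho$. The design rests on the
premise that ruling out part of the search space is much easier than solving the problem.

For Set Cover, the certificate whose safety they can verify is $f$-safe, where $f$ is the maximum
frequency of an element. On their benchmark rail507 this factor is $7753$. Their bound on the
fraction of sets pruned is vacuous on the instances they test, and their Vertex Cover
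certificate prunes nothing when the LP solution is all-$\frac12$. They ask for certificates
whose guarantee remains meaningful at large $f$, for a nontrivial floor on the pruning rate, and
for lossless certificates on non-integral instances.

How much of this can any certificate system deliver? Hardness of approximation does not settle
the matter. The predictor may know an optimal solution, the pruned instance may remain
intractable, and on the usual hard instances one missing set hardly changes the optimum. We
therefore study the weakest form of progress: certify that one set, chosen by the predictor, can
be deleted.

\subsection{Our approach}
To block every deletion we give each set an \emph{owner}. From a list of Boolean formulas we build
one instance and assign each of its sets to a formula. If that formula is the only satisfiable
one, then every good cover contains the set. A certified deletion thus proves that its owner can
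be dropped from the list, and self-reducibility turns such proofs into short refutations of
unsatisfiable formulas.

The difficulty is that \emph{every} set needs an owner, including those that create the
approximation gap, and these are individually dispensable. We add special sets, called keys, that
are indispensable for their owners. We then let many formulas share each gap instance, so that
keys outnumber all other sets, and we merge each other set into a key of its own. Together these
steps lose only a factor $1-\eps$ of the $\ln n$ gap.

At bounded frequency our construction spends one of the $f$ places in each element on a key, and
yields only $f-1$. An algorithm shows that this loss is real. Given a candidate for deletion, it
either proves the deletion safe or finds a fractional counterexample. The counterexample supplies
a new candidate and lowers a potential, so a constant number of rounds suffices.

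\subsection{Contributions}
Table~\ref{tab:main} summarizes the results.
\begin{enumerate}
\item \textbf{An all-or-nothing threshold.} At factor $(1-\eps)\ln n$, no verifier can guarantee
even one deletion, although all but $n$ of at least $n^C$ sets could be removed together at no
loss (Theorem~\ref{thm:main}). The hypothesis $\NP\ne\coNP$ is necessary, and the classical LP
bound matches the factor (Proposition~\ref{prop:easy}).
\item \textbf{The exact threshold at every frequency.} One set can always be deleted with safety
$4/3+\eps$ when $f=2$, and $f-1+\eps$ when $f\ge3$, provided that some set can be deleted at all.
Both constants are optimal under the Unique Games Conjecture and $\NP\ne\coNP$
(Theorem~\ref{thm:freq}).
\item \textbf{Optimal lossy kernels.} Set Cover parameterized by $n$ has no
$(1-\eps)\ln n$-approximate compression of polynomial size unless
$\NP\subseteq\coNP/\mathrm{poly}$ (Corollary~\ref{cor:kernel}).
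\end{enumerate}

\begin{table}[t]\centering\small
\caption{Safety factors at which a certified deletion can be guaranteed. The lower bounds assume
$\NP\ne\coNP$; the last two also use the Unique Games Conjecture.}\label{tab:main}
\begin{tabular}{lll}\toprule
Instances & Possible with no predictor & Impossible with any predictor\\\midrule
Set Cover & $1+\ln n$ (classical) & $(1-\eps)\ln n$\\
Frequency $f\ge3$ & $f-1+\eps$ & $f-1-\eps$\\
Vertex Cover & $4/3+\eps$ & $4/3-\eps$\\\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\paragraph{Pruning with guarantees.}
\citet{casp} observe that optimality cannot be certified on all instances unless $\NP=\coNP$.
That barrier concerns a complete solution and places no limit on approximate pruning.
\citet{kuhnle} proves a tight $1-1/e$ bound for pruning the ground set of a monotone submodular
function to a small fraction of its size, in the value-query model. Our lower bounds concern
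explicit instances, allow arbitrary witnesses, and apply when all but one of the sets survive.

\paragraph{Lossy kernels and essential vertices.}
The closest lower bound we know is that of \citet{lossy}. By hashing many instances onto one
universe, they rule out polynomial compressions of Set Cover, parameterized by $n$, at every
constant factor unless $\NP\subseteq\coNP/\mathrm{poly}$. We use the same general idea. Our
composition reaches the optimal factor, is deterministic, and protects each set individually.

In the terminology of \citet{bumpus}, a deletion is $\rho$-safe exactly when the vertex is not
$\rho$-\emph{essential}. Their detection problem asks, given the optimal value, for a part of an
optimal solution that contains all $\rho$-essential vertices. For Vertex Cover they solve it at
$\rho=2$, and \citet{jansen} prove Unique Games hardness below $3/2$. Our task is to name one
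inessential vertex without knowing the optimal value, and its threshold lies outside that range.

\paragraph{Techniques.}
The $\ln n$ hardness of Set Cover is due to \citet{feige}, following \citet{lund}. It was based on
$\mathrm{P}\ne\NP$ by \citet{mosh} and \citet{ds}, using the PCP of \citet{mr}. We adapt Feige's
partition gadget and derandomize it by the splitting method of \citet{nss}.
Lemma~\ref{lem:elim} is a version of the standard self-reduction argument for selective sets
\citep{selman,hema}. At bounded frequency we start from a theorem of \citet{svensson} and
decompose independent sets in a graph product in the manner of \citet{zhu} and \citet{toth}. Our
algorithm borrows conditioning from correlation rounding \citep{brs}, and unequal random
thresholds from Lov\'asz's rounding for partite hypergraphs \citep[see][]{ahk}.

\section{The Single-Deletion Framework}\label{sec:framework}
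An instance $I=(U,\Sc,c)$ has $n=|U|$ elements, an indexed family $\Sc$ of $m$ sets whose union
is $U$, and positive rational costs. It has \emph{frequency at most $f$} if no element lies in
more than $f$ sets. We write $I-T$ for the instance without the set $T$, with optimum $+\infty$
if it is infeasible. For Vertex Cover, the case $f=2$, deleting a set means forbidding a vertex
from the cover. We write $[k]=\{1,\dots,k\}$.

\subsection{Verifiers and silence}
\begin{definition}[Verifier]\label{def:ver}
Deleting $T$ is \emph{$\rho$-safe} if $\OPT(I-T)\le\rho\,\OPT(I)$, where $\rho$ may depend on $n$.
The instance is \emph{prunable} if some deletion is $1$-safe. A \emph{$\rho$-verifier} is an
algorithm $\Vc(I,T,w)$ that runs in time polynomial in the size of $I$ and accepts only if
deleting $T$ is $\rho$-safe. It is \emph{silent} on $I$ if it rejects every set $T$ with every
witness $w$.
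\end{definition}

An instance is prunable if $m>n$, or if each element lies in at least two sets.

\begin{remark}[Relation to CASP]
Suppose a $\rho$-safe CASP pruning, of block or fix--reduce type, discards $T$ without fixing it
into the solution. Then a cover of cost at most $\rho\,\OPT(I)$ avoids $T$. Any certificate
system that verifies $\rho$-safety therefore gives a $\rho$-verifier, whose witness is the whole
sequence of certificates. Where that verifier is silent, the system discards nothing, whatever
the predictor proposes.
\end{remark}

\subsection{Core theorems}
We begin with two standard observations that delimit any lower bound. Let $H_n\le1+\ln n$ be the
harmonic number.

\begin{proposition}[Baselines]\label{prop:easy}
\emph{(i)} Deleting all sets outside the support of a basic optimal LP solution leaves at most $n$
sets and is $\min\{f,H_n\}$-safe. This pruning can be found and checked in polynomial time.
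\emph{(ii)} If $\NP=\coNP$, some $1$-verifier is silent on no prunable instance.
\end{proposition}

On rail507, with $507$ elements and $63{,}009$ sets, part (i) certifies a factor below $6.81$ and
a pruning rate above $99\%$. Our main theorem says that a slightly smaller factor can leave a
verifier with no deletion at all.

\begin{theorem}[All or nothing at $\ln n$]\label{thm:main}
Assume $\NP\ne\coNP$. For all $\eps\in(0,1)$ and $C\ge2$, every $(1-\eps)\ln n$-verifier is silent
on infinitely many unit-cost instances with $m\ge n^C$.
\end{theorem}

The other term of $\min\{f,H_n\}$ behaves differently.

\begin{theorem}[Exact threshold at bounded frequency]\label{thm:freq}
Fix an integer $f\ge2$ and $\eps\in(0,\frac13)$, and let $\rho_f=\max\{\frac43,f-1\}$.
\begin{enumerate}
\item[(i)] A deterministic polynomial-time algorithm finds a $(\rho_f+\eps)$-safe deletion in
every prunable instance of frequency at most $f$. Rerunning it gives a $(\rho_f+\eps)$-verifier
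that is silent on no such instance.
\item[(ii)] Assume the Unique Games Conjecture and $\NP\ne\coNP$. Every $(\rho_f-\eps)$-verifier
is silent on infinitely many prunable unit-cost instances of frequency at most $f$.
\end{enumerate}
\end{theorem}

A proof of the Unique Games Conjecture appears in a recent preprint \citep{ugc}. Given that
result, part (ii) needs only $\NP\ne\coNP$. No other theorem here uses the conjecture.

\subsection{From owners to silence}
All the lower bounds on verifiers go through one type of reduction. The size of a formula is its
encoding length, which does not increase when a variable is set.

\begin{definition}[Composition]\label{def:comp}
Let $t=t(N)\ge2$ be a constant or a fixed integer power of $N$. A \emph{$\rho$-composition} is a
polynomial-time algorithm that, for all large $N$, maps $t$ formulas $(\varphi_u)$ of size at most
$N$ to an instance with at least $N$ sets, and assigns to each set an index $u$, its
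\emph{owner}. We require that whenever $\varphi_u$ is the only satisfiable formula, no set owned
by $u$ can be deleted $\rho$-safely.
\end{definition}

\begin{lemma}[Elimination]\label{lem:elim}
If $\NP\ne\coNP$, every $\rho$-verifier is silent on infinitely many outputs of any
$\rho$-composition.
\end{lemma}

\section{Instantiations}\label{sec:inst}

\subsection{Set Cover}\label{sec:sc}
A \emph{projection game} is a bipartite multigraph with an alphabet $[\sigma]$ and a partial map
$\pi_e:[\sigma]\to[\sigma]$ on each edge. A labeling satisfies $e$ if $\pi_e$ sends the label of
the left end to that of the right end. The value of the game is the largest fraction of edges
satisfied by a labeling.

\begin{fact}[\citealp{ds}, Theorem 6.4]\label{fact:lc}
For every constant $\alpha>0$ and every function $\delta=\delta(N)$, 3SAT instances of size $N$
reduce to projection games of size $N^{O(1)}\mathrm{poly}(1/\delta)$ with
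$\sigma\le\exp(\delta^{-\alpha})$. The value is $1$ for satisfiable inputs and at most $\delta$
otherwise.
\end{fact}

We use $\delta=(\ln N)^{-6}$ and $\alpha=\frac1{12}$. The reduction then takes polynomial time
and has $\sigma=N^{o(1)}$. The small alphabet is what will let keys outnumber the other sets.

The first step puts many gap instances on one universe. To keep the constant in front of $\ln n$
and avoid randomness, we need a hitting set of nearly optimal size. A \emph{condition} on a
function $h:\{0,\dots,p-1\}\times\{0,\dots,\sigma\}\to[D]$ is a conjunction of clauses
\begin{equation}\label{eq:clause}
 h(y,0)\ne i\quad\text{or}\quad h(y,\beta)\ne j,\qquad\text{where }\beta\ge1.
\end{equation}

\begin{lemma}[Hitting set]\label{lem:hit}
Fix $D\ge2$, and let $p,\sigma,1/\mu\le N^{O(1)}$ and $1\le s\le O(\log N)$. In time $N^{O(1)}$
one can list a family $\Hc$ of at most $N^{o(1)}/\mu$ functions with the following property. If a
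condition has at most $s$ clauses and a uniformly random function satisfies it with probability
at least $\mu$, then some member of $\Hc$ satisfies it.
\end{lemma}

\begin{lemma}[Common universe]\label{lem:common}
Let $1/\eta\ge10$ be an integer. There are positive integers $\kappa_0,\kappa_1$, depending only
on $\eta$, such that the following holds for all fixed positive integers $A,C'$ and all large $N$.
Put
\[
 K=N^{\kappa_0},\qquad \lambda=A\ln N,\qquad p=N^{C'}.
\]
Given formulas $\psi_0,\dots,\psi_{p-1}$ of size at most $N^3$, one can construct in polynomial
time a set $E$ and indexed families $\Sc_0,\dots,\Sc_{p-1}$ of subsets of $E$ such that:
\begin{enumerate}
\item[(a)] $|E|\le N^{\kappa_1}e^{(1+3\eta)\lambda}$, and $|\Sc_y|\le\eta NK$ for every $y$;
\item[(b)] if $\psi_y$ is satisfiable, then at most $(1+\eta)K$ sets of $\Sc_y$ cover $E$;
\item[(c)] no collection of at most $\lambda K$ sets, all from families of unsatisfiable
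formulas, covers $E$.
\end{enumerate}
\end{lemma}

The second step uses $B$ such universes, called \emph{blocks}. Each block groups the input
formulas in a different way.

\begin{definition}[The keyed instance]\label{def:keyed}
With the parameters of Lemma~\ref{lem:common} and $C'\ge2$, let
\[
 t=Np,\qquad B=\lceil\lambda/\eta^2\rceil,\qquad L=\lceil\eta BK\rceil.
\]
Write the indices of the formulas $\varphi_0,\dots,\varphi_{t-1}$ as $u=jp+z$, with $0\le j<N$ and
$0\le z<p$. For $b\in[B]$ put $\tg_b(u)=(z+bj)\bmod p$, and let $\psi_{b,y}$ be the disjunction of
the $N$ formulas $\varphi_u$ with $\tg_b(u)=y$. For each $b$, Lemma~\ref{lem:common} turns
$(\psi_{b,y})_y$ into a universe $E_b$ and families $\Sc_{b,y}$.

The sets of the instance are the \emph{keys} $(\ell,u)$, with \emph{slot} $\ell\in[L]$, owner $u$,
and cost $1$. The families $\Sc_{b,y}$ have at most $Bp\cdot\eta NK\le Lt$ members in total.
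Assign each member to a different key, which is said to \emph{carry} it.

The elements are the tuples $(\ell,\ell',b,R,Y,e)$ with $\ell,\ell'\in[L]$, $b\in[B]$ and
$e\in E_b$, where $R\subseteq\{0,\dots,t-1\}$ and $Y\subseteq\{0,\dots,p-1\}$ are nonempty residue
classes, each of modulus at most $K^2$. Such an element is covered by exactly these keys:
\begin{enumerate}
\item[(1)] the keys $(\ell,u)$ with $u\in R$;
\item[(2)] the keys $(\ell',u)$ with $u\notin R$ and $\tg_b(u)\in Y$;
\item[(3)] the keys that carry a set $S\in\Sc_{b,y}$ with $y\notin Y$ and $e\in S$.
\end{enumerate}
\end{definition}

The three rules exhaust the possible positions of a satisfiable index. If a cover lacks one key of
the only satisfiable index, we choose the element so that (1) and (2) fail. Rule (3) then has to
be met with sets from unsatisfiable formulas.

\begin{proposition}[Every key is protected]\label{prop:keyed}
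Fix $\eps\in(0,1)$ and $C\ge2$. For suitable $\eta,A,C'$ and all large $N$, the keyed instance $I$
has $m\ge t\ge n^C$, and with $k=(1+3\eta)BK$ it satisfies:
\begin{enumerate}
\item[(i)] if some formula is satisfiable, then $\OPT(I)\le k$;
\item[(ii)] if $T$ has owner $u$ and $\varphi_{u'}$ is unsatisfiable for every $u'\ne u$, then
$\OPT(I-T)>(1-\eps)k\ln n$.
\end{enumerate}
\end{proposition}

This is a $(1-\eps)\ln n$-composition, so Lemma~\ref{lem:elim} gives Theorem~\ref{thm:main}.

The construction also limits preprocessing that may rewrite the instance. An
\emph{$\alpha$-approximate compression of polynomial size} \citep{lossy} maps $I$, in polynomial
time, to an instance of some optimization problem with $n^{O(1)}$ bits. We use only the guarantee
that an optimal solution of that instance can be lifted, in polynomial time, to an
$\alpha$-approximate cover of $I$.

\begin{corollary}[Lossy kernels]\label{cor:kernel}
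Unless $\NP\subseteq\coNP/\mathrm{poly}$, unit-cost Set Cover has no $(1-\eps)\ln n$-approximate
compression of polynomial size for any $\eps\in(0,1)$.
\end{corollary}

Proposition~\ref{prop:easy}(i) shows that this factor is optimal.

\subsection{Bounded frequency and Vertex Cover}\label{sec:freq}
The \emph{density} of a vertex set is its fraction of all vertices. A set in a digraph is
\emph{independent} if it spans no arc.

\begin{fact}[\citealp{svensson}, Theorem 1.1]\label{fact:dag}
Assume the Unique Games Conjecture. For every integer $r\ge2$ and every $\delta>0$, there is a
polynomial-time map from formulas to directed acyclic graphs with the following properties. If
the formula is satisfiable, a set of density at most $1/r+\delta$ meets every directed path on
$r$ vertices. Otherwise every independent set has density at most $\delta$.
\end{fact}

\begin{proposition}[Compositions at bounded frequency]\label{prop:freq}
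Assume the Unique Games Conjecture. For all $f\ge2$ and $\eps\in(0,\frac13)$, there is a
$(\rho_f-\eps)$-composition whose outputs have unit costs and have each element in at least two
and at most $f$ sets.
\end{proposition}

For $f=2$ the instance is the join of two graphs. For $f\ge3$ its sets are the points of a product
of digraphs. An element consists of one point and a path that ignores the coordinate of that
point's owner. With Lemma~\ref{lem:elim}, the proposition gives Theorem~\ref{thm:freq}(ii).

\section{A Matching Certificate at Bounded Frequency}\label{sec:alg}
We now describe the algorithm of Theorem~\ref{thm:freq}(i). Regard the sets as the vertices $V$ of
a hypergraph and the elements as its edges. The proof first reduces to the case in which every
edge has between $2$ and $f$ vertices and the LP value is $1$, so that $1\le\OPT\le f$. A
\emph{fractional cover} is a vector $x\in[0,1]^V$ whose sum on each edge is at least $1$, and
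$c(x)=\sum_zc_zx_z$. Take $\eps$ rational, and put $\rho=\rho_f$ and $\eta=\eps/(4\rho)$.

\subsection{Conditioning and rounding}
\begin{definition}[Sparing]
A fractional cover $y$ \emph{spares} $v$ if there is an \emph{exceptional set}
$X\subseteq V\setminus\{v\}$, of cost at most $\eps/4$, such that every edge $e\ni v$ disjoint
from $X$ satisfies $\sum_{z\in e\setminus\{v\}}y_z\ge1$.
\end{definition}

An integral cover spares every vertex that it omits. The next lemma finds fractional covers that
do the same.

\begin{lemma}[Conditioning]\label{lem:cond}
Let $Q$ be a polytope of fractional covers of cost at most $f$, given by rational inequalities.
In polynomial time one can either conclude that $Q$ has no integral point, or find $x\in Q$ such
that the coordinatewise minimum $\min\{1,(1+\eta)x\}$ spares every $v$ with $x_v<1$.
\end{lemma}

Two fractional covers that spare $v$ give a way to repair \emph{any} cover after $v$ is deleted.
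The cost of the repair is bounded by an affine function of the cover, so the covers on which the
bound is poor lie in a polytope.

\begin{lemma}[Rounding with a potential]\label{lem:round}
There are explicit functions $F:[0,1]^3\to[0,1]$ and $g:[0,1]^2\to[0,1]$, with $F$ affine and
nondecreasing in its third argument and $g(a,b)\le\rho b$, such that:
\begin{enumerate}
\item[(i)] if $y$ and $y'$ both spare $v$, then every cover $S$ satisfies
\[
 \OPT(I-v)\le\sum_zc_z\,F\big(y_z,y'_z,\mathbf 1_S(z)\big)+\eps/2,
\]
and for $f=2$ it is enough that $y'$ spares $v$;
\item[(ii)] $F(a,b,s)\le\rho s+g(a,b)-g(b,s)$ for all $a,b,s\in[0,1]$.
\end{enumerate}
\end{lemma}

Algorithm~\ref{alg:del} combines the lemmas. By part (ii), any excess of the repair bound over
$\rho$ times the cost is paid for by a drop in the potential $\sum_zc_z\,g(y_z,y'_z)$.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Finding a $(\rho_f+\eps)$-safe deletion}\label{alg:del}
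$y\leftarrow\mathbf 1$, $y'\leftarrow\mathbf 1$, $Z\leftarrow\varnothing$, $Z'\leftarrow\varnothing$\;
\While{true}{
 choose $v\notin Z\cup Z'$ (for $f=2$, choose $v\notin Z'$)\;
 let $Q$ be the set of fractional covers $x$ with $c(x)\le f$, $c(x)\le c(V)/(\rho+\eps)$, and
 $\sum_zc_zF(y_z,y'_z,x_z)\ge(\rho+\eps/2)\,c(x)$\;
 apply Lemma~\ref{lem:cond} to $Q$\;
 \lIf{it concludes that $Q$ has no integral point}{\Return $v$}
 let $x$ be the point found, and $y''\leftarrow\min\{1,(1+\eta)x\}$\;
 $(y,y')\leftarrow(y',y'')$ and $(Z,Z')\leftarrow(Z',\{z:x_z=1\})$\;
}
\end{algorithm}

\subsection{Discussion and limitations}
The thresholds are worst-case statements. They leave room for strong certificates on structured
instances, such as those on which \citet{casp} report high pruning rates. They concern discarding
sets, and do not restrict a certificate that only fixes sets into the solution.
Algorithm~\ref{alg:del} certifies a single deletion, and its guarantees multiply if it is applied
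repeatedly. The degree of its running time depends on $f$ and $\eps$, so it locates the threshold
without giving a practical presolve rule.

\section{Conclusion}
For general Set Cover, certifying one deletion requires asymptotically the same safety factor as
solving the instance in polynomial time. At that factor the LP already removes all but $n$ sets.
At bounded frequency the first deletion is strictly easier than approximation, with thresholds
$4/3$ for Vertex Cover and $f-1$ for $f\ge3$. In each case an algorithm with no predictor reaches
the threshold. Two questions remain: how many sets can be deleted at factors between $\rho_f$ and
$f$, and what the thresholds are for metric Facility Location and Steiner Tree.

\appendix
\section{Proofs}
We use the following consequence of the elementary bound $\mathrm{lcm}(1,\dots,q)\ge2^{q-1}$.
\begin{equation}\label{eq:mod}
 \text{Every integer $\Delta\ge1$ has a non-divisor $q$ with $2\le q\le\log_2\Delta+2$.}
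\end{equation}
If $\Delta$ is a product of differences, such a $q$ divides none of them.

\subsection{Proof of Proposition~\ref{prop:easy}}
(i) The LP has $n$ constraints besides nonnegativity, so a basic optimal solution has at most $n$
nonzero coordinates. Restricting the instance to its support preserves the LP value. The
restricted instance thus has covers of cost at most $H_n\,\LP(I)$ \citep{chvatal} and at most
$f\,\LP(I)$ \citep{hochbaum}, and $\LP(I)\le\OPT(I)$. The verifier checks that the given solution
is LP-optimal.

(ii) If $\NP=\coNP$, the polynomial hierarchy equals $\NP$. The statement $\OPT(I-T)=\OPT(I)$ then
has polynomially checkable witnesses. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:elim}}
Suppose a $\rho$-verifier $\Vc$ is silent on only finitely many outputs. Outputs have at least $N$
sets, so for large $N$ it is silent on none. We give a nondeterministic polynomial-time test for
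the unsatisfiability of a formula $\varphi$. Let $N$ be the larger of its size and a suitable
constant.

Maintain a list of restrictions of $\varphi$, initially $\varphi$ alone. For each variable in
turn, replace every member by its two restrictions on that variable. Then, while the list has at
least $t$ members, apply the composition to the first $t$ and guess a pair $(T,w)$. Reject if
$\Vc$ rejects, and otherwise remove the owner of $T$ from the list. After the last variable,
accept if and only if all members evaluate to false.

The list never has more than $2t$ members, so the time is polynomial. A removed formula is never
the only satisfiable one among the $t$, because the deletion of $T$ is $\rho$-safe. If $\varphi$
is satisfiable, the list therefore always has a satisfiable member, and no computation accepts.
If $\varphi$ is unsatisfiable, a successful guess exists at every step, and some computation
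accepts. Hence $\NP=\coNP$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:hit}}
\emph{Shrinking the domain.} Fix a condition with at most $s$ clauses. Multiply all positive
differences among the first coordinates that it mentions, and all those among its second
coordinates, including $0$. The product is at most $N^{O(s^2)}$. By~\eqref{eq:mod}, some modulus
$q\le Q=O(\log^3N)$ is injective on both sets of coordinates. Reduction modulo $q$ turns the
condition into one on the grid $\Gamma=\{0,\dots,Q-1\}^2$ with the same probability, and a
solution on $\Gamma$ pulls back to a solution of the original. We try every $q\le Q$, so it
suffices to treat $\Gamma$.

\emph{Splitting the condition.} Order $\Gamma$ lexicographically, so that each row
$\{y\}\times\{0,\dots,Q-1\}$ is an interval. Put $w=\lceil\sqrt{2s}\,\rceil$. The condition
mentions at most $2s$ points, so $\Gamma$ can be cut into $w$ intervals, possibly empty, each
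with at most $w$ of them. At most $w$ mentioned rows meet more than one interval. Prescribe the
value of $h(y,0)$ in each of these rows. For some choice of the values, the condition and the
prescription hold together with probability at least $\mu D^{-w}$.

In a prescribed row, each clause becomes either true or a unary constraint $h(\gamma)\ne j$. The
prescription is also a conjunction of unary constraints. The event is therefore an intersection
of $w$ independent events, one on each interval. Each is \emph{local}, meaning that it is a
conjunction of clauses~\eqref{eq:clause} and unary constraints that mentions at most $w$ points.
Let $\mu_i$ be their probabilities and $a_i=\lceil\log_2(1/\mu_i)\rceil$. Then
\begin{equation}\label{eq:budget}
 2^{a_1+\dots+a_w}\le(2D)^w/\mu .
\end{equation}

\emph{Hitting local events.} A local event is described by at most $w$ points and, for each point
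$(y,\beta)$, its forbidden values and its forbidden pairs with $(y,0)$. There are thus at most
$J=(Q^22^{D+D^2}+1)^w=N^{o(1)}$ local events. Their probabilities, given any partial assignment,
can be computed by enumeration.

For each integer $a\ge0$ allowed by~\eqref{eq:budget}, build a family $\Hc_a$ of functions on
$\Gamma$ as follows. Consider the local events of probability at least $2^{-a}$ that are not yet
hit. The method of conditional expectations finds a function that satisfies at least a $2^{-a}$
fraction of them. Add it to $\Hc_a$ and repeat. This ends with $|\Hc_a|\le2^a(1+\ln J)$.

\emph{The family.} List every function obtained by choosing the cuts, a vector $(a_i)$
satisfying~\eqref{eq:budget}, and a member of $\Hc_{a_i}$ to use on the $i$th interval. One of
these satisfies the condition. Including the choice of $q$, their number is at most
\[
 Q\,(Q^2+1)^w\,\big(O(\log N)\big)^w\,(1+\ln J)^w\,(2D)^w/\mu
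 =\exp\!\big(O(\sqrt{\log N}\,\log\log N)\big)/\mu .
\]
All steps take polynomial time. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:common}}
Convert the formulas to 3SAT instances of a common size and apply Fact~\ref{fact:lc}. This gives
games $G_y$ with alphabet size $\sigma=N^{o(1)}$ and soundness $\delta=(\ln N)^{-6}$. Each has at
most $M=N^{\kappa_0-1}$ edges, for an absolute constant $\kappa_0\ge2$. Remove isolated vertices.
Note that $K=NM$, and put $D=1+1/\eta$.

\emph{Clones and stars.} If a left vertex of $G_y$ meets a fraction $d$ of the edges, give it
$\lceil dK\rceil$ \emph{clones}. Each game has at most $K+M\le(1+\eta)K$ clones. A random
\emph{star} of $G_y$ is drawn as follows. Choose a uniform edge and call its right end the
center. Choose independent uniform edges $e_1,\dots,e_D$ at the center. For each $j$, choose a
uniform clone $v_j$ of the left end of $e_j$. Each $e_j$ is a uniform edge of the game, so any
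given clone equals $v_j$ with probability at most $1/K$.

A star requires $2D+1$ choices, each among at most $K$ options. A \emph{seed}
$\omega\in[K^2]^{2D+1}$ makes these choices, by reducing each coordinate modulo the number of
options. One seed thus selects a star in every game. For a fixed game, the probability of any
event under $D$ independent uniform seeds is at most
\begin{equation}\label{eq:bias}
 (1+1/K)^{D(2D+1)}=1+o(1)
\end{equation}
times its probability under $D$ independent random stars.

\emph{Construction.} Let $\Hc$ be given by Lemma~\ref{lem:hit} with $s=(1+\eta)D^2\lambda$ and
$\mu=e^{-(1+3\eta)\lambda}$. The universe $E$ consists of all tuples
$(\omega^1,\dots,\omega^D,h)$ of $D$ seeds and a function $h\in\Hc$. The family $\Sc_y$ has a set
$S(y,v,a)$ for each clone $v$ of $G_y$ and each $a\in[\sigma]$. To decide whether this set
contains a tuple, let $i=h(y,0)$ and take the star of $G_y$ selected by $\omega^i$. The set
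contains the tuple if, for some $j\in[D]$,
\[
 v_j=v,\qquad\pi_{e_j}(a)\text{ is defined},\qquad h\big(y,\pi_{e_j}(a)\big)=j .
\]

\emph{Proof of (a).} We have $|E|\le K^{2D(2D+1)}N^{o(1)}/\mu$, so
$\kappa_1=2D(2D+1)\kappa_0+1$ works for large $N$. Also
$|\Sc_y|\le(1+\eta)K\sigma\le\eta NK$.

\emph{Proof of (b).} Take a labeling that satisfies all edges of $G_y$. For each clone $v$ choose
$S(y,v,a)$, where $a$ is the label of its vertex. Given a tuple, let $i=h(y,0)$, let $\beta$ be
the label of the center of the $i$th star, and let $j=h(y,\beta)$. The chosen set of $v_j$
contains the tuple.

\emph{Proof of (c).} Let $\F$ be such a collection and $\lambda_y=|\F\cap\Sc_y|/K$, so that
$\sum_y\lambda_y\le\lambda$. Call $y$ \emph{heavy} if $\lambda_y>\lambda^{-2}$, and \emph{light}
otherwise. There are at most $\lambda^3$ heavy indices, and their games have value at most
$\delta$. The \emph{list} of a clone $v$ of $G_y$ is $\{a:S(y,v,a)\in\F\}$. Given the seeds, an
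\emph{incidence} is a tuple $(y,i,j,a)$ such that $a$ is in the list of the $j$th clone of the
$i$th star of $G_y$. We claim that some choice of seeds has three properties.
\begin{enumerate}
\item[(P1)] There are at most $s$ incidences.
\item[(P2)] No light index has incidences with two different values of $i$.
\item[(P3)] No heavy index has incidences $(y,i,j,a)$ and $(y,i,j',a')$ with $j\ne j'$ such that
$\pi_{e_j}(a)$ and $\pi_{e_{j'}}(a')$ are defined and equal.
\end{enumerate}
Choose the seeds uniformly, and apply~\eqref{eq:bias} to each game separately. The expected number
of incidences is at most $(1+o(1))D^2\lambda$. By Markov's inequality, (P1) fails with probability
at most $1/(1+\eta)+o(1)$. A random star of $G_y$ has an incidence with probability at most
$D\lambda_y$. Hence (P2) fails with probability at most
\[
 (1+o(1))\sum_{y\text{ light}}\binom D2(D\lambda_y)^2=O(1/\lambda).
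\]

For (P3), fix a heavy $y$ and positions $j\ne j'$. Let $\theta$ be the probability, for a random
star, that the lists of $v_j$ and $v_{j'}$ both have size at most $s$ and contain labels with a
common projection. Label $G_y$ at random, with independent choices at all vertices. A left vertex
picks a uniform clone and a uniform label from its list. A right vertex picks a uniform incident
edge, a uniform clone of the left end, and a uniform label from that list, and takes its
projection. Empty lists and undefined projections give arbitrary labels. For a uniform edge, the
edges and clones involved are distributed as $(e_j,v_j,e_{j'},v_{j'})$, so the edge is satisfied
with probability at least $\theta/s^2$. Thus $\theta\le s^2\delta$. Under (P1), every list that
occurs in a star has size at most $s$. The probability that (P1) holds and (P3) fails is
therefore at most
\[
 (1+o(1))\,\lambda^3D^3s^2\delta=O(1/\ln N).
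\]
The three bounds sum to less than $1$, which proves the claim.

Fix such seeds, and let $h$ be a uniformly random function. Let $s_{y,i}$ count the incidences
with given $y$ and $i$, and put $s_y=\sum_is_{y,i}$. Let $q_y$ be the probability that the
membership rule fails for every set of $\F\cap\Sc_y$. This event depends only on row $y$ of $h$.

If $y$ is heavy, condition on $h(y,0)=i$. At most $s_{y,i}$ entries $h(y,\beta)$ are constrained,
and by (P3) each must avoid only one value. By convexity,
\[
 q_y\ge\frac1D\sum_{i=1}^D(1-1/D)^{s_{y,i}}\ge(1-1/D)^{s_y/D}.
\]
If $y$ is light, then by (P2) only one value of $h(y,0)$ matters, and a union bound gives
\[
 q_y\ge1-\frac1D\min\{1,s_y/D\}\ge(1-1/D)^{s_y/D}.
\]
The last step uses $(1-1/D)^x\le1-x/D$ for $x\in[0,1]$. The rows are independent, so the tuple is
uncovered with probability
\[
 \prod_yq_y\ge(1-1/D)^{s/D}\ge\exp\!\Big(-\frac{s}{D(D-1)}\Big)=e^{-(1+\eta)^2\lambda}\ge\mu .
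\]
Being uncovered is a condition with at most one clause~\eqref{eq:clause} for each incidence. By
(P1) and Lemma~\ref{lem:hit}, some $h\in\Hc$ satisfies it. So $\F$ does not cover $E$.
\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:keyed}}
Choose $\eta\le\eps/8$ with $1/\eta\ge10$ an integer. Set $A=(13\kappa_0+\kappa_1)/\eta$ and
$C'=\lceil2AC\rceil$. This is legitimate because $\kappa_0$ and $\kappa_1$ do not depend on $A$ or
$C'$.

\emph{Size.} The construction takes polynomial time, and rule (1) shows that every element lies
in some set. For large $N$ we have $B\le K$ and $L\le K^2$. There are at most $K^4$ choices for
each of $R$ and $Y$. Hence
\begin{equation}\label{eq:size}
 n\le K^{13}N^{\kappa_1}e^{(1+3\eta)\lambda}=e^{(1+4\eta)\lambda}\le N^{2A},
\end{equation}
and $m=Lt\ge t\ge p\ge n^C$.

\emph{Proof of (i).} Let $\varphi_u$ be satisfiable. Take the $L$ keys owned by $u$. For each $b$,
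the formula $\psi_{b,\tg_b(u)}$ is satisfiable. Also take the carriers of the cover of $E_b$ that
Lemma~\ref{lem:common}(b) provides in $\Sc_{b,\tg_b(u)}$. This uses at most
$L+(1+\eta)BK\le k$ keys. Consider an element $(\ell,\ell',b,R,Y,e)$. If $u\in R$, it is covered by
rule (1). If $u\notin R$ and $\tg_b(u)\in Y$, it is covered by rule (2). Otherwise
$\tg_b(u)\notin Y$, and it is covered by rule (3).

\emph{Proof of (ii).} First note that distinct indices $jp+z$ and $j'p+z'$ have the same tag in at
most one block. Equality in blocks $b\ne b'$ would make $p$ divide $(b-b')(j-j')$. Since $p>BN$,
this forces $j=j'$ and then $z=z'$.

Let $T=(\ell,u)$, and let $\F$ be a family of at most $(1-\eta)\lambda BK$ keys with
$T\notin\F$. We construct an uncovered element with first coordinate $\ell$.

Some slot $\ell'$ contains at most $|\F|/L\le\lambda/\eta\le\eta B$ keys of $\F$. Let $O$ be the
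set of their owners other than $u$. By the first observation, at least $(1-\eta)B$ blocks $b$
satisfy $\tg_b(u)\notin\tg_b(O)$. A key carries at most one set, so for one of these blocks the
keys of $\F$ carry at most $\lambda K$ sets of $\bigcup_y\Sc_{b,y}$. Fix that block $b$.

The keys of $\F$ in slot $\ell$ have owners $u'\ne u$. The product of the numbers $|u-u'|$ is at
most $t^{\lambda BK}$, and $\lambda BK\log_2t+2\le K^2$ for large $N$. By~\eqref{eq:mod}, some
residue class $R$ of modulus at most $K^2$ contains $u$ and none of these owners. In the same way,
some residue class $Y$ of modulus at most $K^2$ contains $\tg_b(u)$ and misses $\tg_b(O)$.

Every $\psi_{b,y}$ with $y\notin Y$ is unsatisfiable, since it is a disjunction of formulas other
than $\varphi_u$. By Lemma~\ref{lem:common}(c), some $e\in E_b$ lies in none of the sets of
$\bigcup_{y\notin Y}\Sc_{b,y}$ carried by $\F$.

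Now consider $(\ell,\ell',b,R,Y,e)$. Rule (1) fails for all keys of $\F$ by the choice of $R$.
Rule (2) fails because an owner in slot $\ell'$ either is $u$, which lies in $R$, or belongs to
$O$ and has its tag outside $Y$. Rule (3) fails by the choice of $e$. So $\F$ is not a cover.
With~\eqref{eq:size},
\[
 \OPT(I-T)>(1-\eta)\lambda BK\ge\frac{1-\eta}{(1+3\eta)(1+4\eta)}\,k\ln n
 \ge(1-8\eta)\,k\ln n\ge(1-\eps)\,k\ln n .
\]
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}
If $\varphi_u$ is the only satisfiable formula, Proposition~\ref{prop:keyed} gives
$\OPT(I-T)>(1-\eps)\ln n\cdot\OPT(I)$ for every $T$ owned by $u$. The keyed instance is therefore
a $(1-\eps)\ln n$-composition. Its outputs have unit costs and $m\ge\max\{N,n^C\}$. Apply
Lemma~\ref{lem:elim}. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:kernel}}
We use the complementary witness lemma of \citet{dvm}. Let $t(N)$ be polynomially bounded. Suppose
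a polynomial-time player can decide whether one of $t(N)$ strings of length at most $N$ lies in a
language, while sending $O(t\log t)$ bits to an unbounded oracle that does not see the input. Then
the language is in $\coNP/\mathrm{poly}$.

Choose $C\ge2$ so that the compression has at most $n^C$ bits for large $n$. The player builds the
keyed instance and sends its compression, which has at most $t$ bits. The oracle returns an
optimal solution, and the player lifts it to a cover. If some formula is satisfiable, this cover
has at most $(1-\eps)k\ln n$ sets. If none is, Proposition~\ref{prop:keyed}(ii) applies to every
set. An optimal cover omits some set, since $m>n$, so every cover has more than $(1-\eps)k\ln n$
sets. The player can tell the cases apart, and SAT is in $\coNP/\mathrm{poly}$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:freq}}
Taking disjoint copies of a digraph preserves both guarantees of Fact~\ref{fact:dag}. We use a
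constant number of digraphs, so we may assume that they have the same number of vertices, and
that this number is at least $N$.

\emph{The case $f=2$.} Take $t=2$, and apply Fact~\ref{fact:dag} with $r=2$ to obtain $G_1,G_2$.
Forget the directions and add all edges between $G_1$ and $G_2$. Index $u$ owns the vertices of
$G_{3-u}$. Suppose $\varphi_u$ is the only satisfiable formula. All of $G_{3-u}$, together with a
small cover of $G_u$, is a cover of density at most $\frac34+\frac\delta2$. A cover that avoids a
vertex of $G_{3-u}$ contains all of $G_u$ and at least a $1-\delta$ fraction of $G_{3-u}$. Its
density is at least $1-\frac\delta2$. The ratio exceeds $\frac43-\eps$ for small $\delta$.

\emph{Independent sets in products.} The product $G\times G'$ has an arc $(x,y)\to(x',y')$ when
$x\to x'$ and $y\to y'$. Let $\iota$ denote the largest density of an independent set. We claim
that
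\begin{equation}\label{eq:prod}
 \iota(G\times G')\le\iota(G)+\iota(G').
\end{equation}
Let $X$ be independent in the product. Let $X_1$ consist of the points $(x,y)\in X$ for which there
is no $(x',y)\in X$ with $x'\to x$. For each fixed $y$, the section of $X_1$ is independent in
$G$. For each fixed $x$, the section of $X\setminus X_1$ is independent in $G'$. Indeed, suppose
that $(x,y),(x,y')\in X\setminus X_1$ and $y\to y'$. Some $(x',y)\in X$ has $x'\to x$, and then
$(x',y)\to(x,y')$ is an arc inside $X$. Averaging over the sections proves~\eqref{eq:prod}.

\emph{The case $f\ge3$.} Let $r=f-1$, let $t\ge2$ be a constant, and apply Fact~\ref{fact:dag} to
obtain $G_1,\dots,G_t$. The sets of the instance are the points of
\[
 V=V(G_1)\times\dots\times V(G_t)\times[t],
\]
and the last coordinate is the owner. Let $G^{(u)}$ be the digraph on $V$ in which $x\to x'$ when
$x_j\to x'_j$ in $G_j$ for all $j\in[t]\setminus\{u\}$. It is acyclic. For each $u$, each point $z$
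owned by $u$, and each directed path $P$ on $r$ vertices in $G^{(u)}$, create an element that lies
in exactly the sets $P\cup\{z\}$. Every element lies in $r$ or $r+1$ sets, and the instance has
polynomial size.

Suppose $\varphi_u$ is the only satisfiable formula. Let $W\subseteq V(G_u)$ have density at most
$1/r+\delta$ and meet every path on $r$ vertices. Take all points owned by $u$ and all points $x$
with $x_u\in W$. The former cover the elements created for $u$. The latter cover the rest,
because a path of $G^{(u')}$ with $u'\ne u$ projects to a path of $G_u$. Hence
$\OPT(I)\le(1/t+1/r+\delta)|V|$.

A cover that avoids a point owned by $u$ must meet every path on $r$ vertices in $G^{(u)}$.
Classify the points of its complement by the length of the longest path, within the complement,
that ends there. This splits the complement into at most $r-1$ independent sets of $G^{(u)}$.
Fixing coordinate $u$ and the owner, and applying~\eqref{eq:prod} to $\prod_{j\ne u}G_j$, shows
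that each has density at most $(t-1)\delta$. The cover thus has at least $(1-rt\delta)|V|$ sets.
The ratio
\[
 \frac{1-rt\delta}{1/t+1/r+\delta}
\]
exceeds $r-\eps$ if we first take $t$ large and then $\delta$ small. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:cond}}
Let $\|x\|^2=\sum_zc_zx_z^2$, which is at most $f$ on $Q$. Put
$\gamma=\frac\eps4\big(\frac\eta{2f}\big)^2$. The point of minimum norm in a rational polytope can
be computed exactly in polynomial time \citep{ktk}.

Build a search tree with root $Q$. An empty polytope is a leaf. At a nonempty node $Q'$, let $x$
be its point of minimum norm. Look for a vertex $v$ with $x_v<1$ such that no $x'\in Q'$ has both
$x'_v=0$ and $\|x'\|^2\le\|x\|^2+\gamma$. If there is none, the node is a leaf. Otherwise create
two children, by fixing coordinate $v$ to $0$ and to $1$.

Such a vertex has $0<x_v<1$, so it was not fixed before, and the depth is at most $m$. The minimum
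squared norm never decreases along a path. Fixing a coordinate to $0$ either increases it by more
than $\gamma$ or empties the polytope. A path therefore has at most $f/\gamma+1$ such steps, and
the tree has at most $(m+1)^{f/\gamma+2}$ nodes. Every integral point of $Q$ lies in a leaf. If
all leaves are empty, we conclude that there is no integral point.

Otherwise return the point $x$ of minimum norm in a nonempty leaf $Q'$. Let $x_v<1$. Some
$x'\in Q'$ has $x'_v=0$ and $\|x'\|^2\le\|x\|^2+\gamma$. Minimality of $x$ gives
$\langle x,x'-x\rangle\ge0$ in the weighted inner product, so $\|x'-x\|^2\le\gamma$. The set
\[
 X=\{z:x'_z-x_z>\eta/(2f)\}
\]
omits $v$ and has cost at most $\gamma(2f/\eta)^2=\eps/4$. If $e\ni v$ is disjoint from $X$, then
\[
 \sum_{z\in e\setminus\{v\}}x_z\ge\sum_{z\in e\setminus\{v\}}x'_z-\eta/2\ge1-\eta/2 .
\]
Since $(1+\eta)(1-\eta/2)\ge1$, scaling by $1+\eta$ brings this sum to at least $1$. Truncating
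the coordinates at $1$ keeps it at least $1$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:round}}
Write $x_+=\max\{x,0\}$, and let $X,X'$ be the exceptional sets of $y,y'$ for $v$.

\emph{The case $f=2$.} Here $\rho=\frac43$. Define
\[
 F(a,b,s)=(1-s)(2b-1)_++s\min\{1,2b\},\qquad
 g(a,b)=\min\Big\{\frac{4b}3,\frac{1+2b}3\Big\}.
\]
Clearly $F$ is affine and nondecreasing in $s$, and $0\le g(a,b)\le\rho b$.

(i) Draw $\theta$ uniformly from $(0,\frac12)$ and let
\[
 S'=\{z:y'_z\ge1-\theta\}\cup\{z\in S:y'_z>\theta\}.
\]
Consider an edge $\{z,z'\}$ with $z\in S$. Either $y'_z>\theta$ or $y'_{z'}\ge1-\theta$, so $S'$
is a cover. Every neighbor $z\notin X'$ of $v$ has $y'_z=1$ and lies in $S'$. Hence
$(S'\cup X')\setminus\{v\}$ is a cover. A vertex $z$ lies in $S'$ with probability
$\min\{1,2y'_z\}$ if $z\in S$, and $(2y'_z-1)_+$ otherwise. Taking expectations gives (i).

(ii) The function $F(a,b,s)-g(a,b)$ is affine in $b$ on $[0,\frac12]$ and on $[\frac12,1]$. At
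$b=0,\frac12,1$ it equals $0,\ s-\frac23,\ 0$. Since $s\le1$, each of these is at most
\[
 \max\Big\{0,\frac{2s-1}3\Big\}=\frac{4s}3-g(b,s).
\]

\emph{The case $f\ge3$.} Let $r=f-1=\rho\ge2$. Define
\[
 P(a,b)=\begin{cases}\min\{1,rb\},&a\ge1/r,\\
 \min\{1,(r-1)(rb-1)_+\},&a<1/r,\end{cases}
\]
and, writing $P=P(a,b)$,
\[
 F(a,b,s)=P+(1-P)s,\qquad g(a,b)=P+\frac{1-P}r\,\mathbf 1[b\ge1/r].
\]
Again $F$ is affine and nondecreasing in $s$. If $b<1/r$, then $g(a,b)=P\le rb$. Otherwise
$g(a,b)\le1\le rb$.

(i) Draw $\theta$ uniformly from $(0,1/r)$ and put $\theta'=(1-\theta)/(r-1)$, so that
$\theta<\theta'$. Let
\[
 W=\{z:y_z\ge1/r,\ y'_z\ge\theta\}\cup\{z:y_z<1/r,\ y'_z\ge\theta'\}.
\]
Then $\Pr[z\in W]=P(y_z,y'_z)$. Let $e\ni v$ be disjoint from $X\cup X'$. The set
$e\setminus\{v\}$ has at most $r$ vertices, and one of them has $y_z\ge1/r$. If $W$ missed this
set, its $y'$-values would sum to less than $\theta+(r-1)\theta'=1$, contrary to the fact that
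$y'$ spares $v$. Hence $(S\cup W\cup X\cup X')\setminus\{v\}$ is a cover. Taking expectations
gives (i).

(ii) Suppose first that $b\ge1/r$. Then $g(b,s)=\min\{1,rs\}$, and
\[
 F(a,b,s)-g(a,b)=(1-P)(s-1/r)\le(rs-1)_+=rs-g(b,s).
\]
Now suppose that $b<1/r$. Then $F(a,b,s)-g(a,b)=(1-P)s\le s$, so it suffices to prove
$g(b,s)\le(r-1)s$. For $s<1/r$ the left side is $0$. For $s\ge1/(r-1)$ it is $1$, and the right
side is at least $1$. On $[1/r,1/(r-1)]$ both sides are affine in $s$. At the two endpoints the
inequality reads $1/r\le(r-1)/r$ and $1\le1$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:freq}}
Part (ii) follows from Proposition~\ref{prop:freq} and Lemma~\ref{lem:elim}. We prove (i).

\emph{Normalization.} Call a set \emph{forced} if it is the only one that contains some element.
Remove the forced sets and the elements they cover. For every remaining set $v$, this subtracts
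the same nonnegative amount from $\OPT(I)$ and $\OPT(I-v)$. A $(\rho+\eps)$-safe deletion in the
reduced instance is therefore $(\rho+\eps)$-safe in the original. Some set remains, because $I$ is
prunable. If no element remains, return any remaining set. Otherwise every edge has between $2$
and $f$ vertices. Scale the costs so that the LP value is $1$, and run Algorithm~\ref{alg:del}.

\emph{The choice of $v$.} Throughout the run, $y$ spares every vertex outside $Z$, and $y'$ spares
every vertex outside $Z'$. This holds at the start because each edge has at least two vertices,
and Lemma~\ref{lem:cond} maintains it. The second constraint of $Q$ gives
$c(Z),c(Z')\le c(V)/(\rho+\eps)$. This is less than $c(V)/2$ for $f\ge3$, and less than $c(V)$ for
$f=2$. So $v$ can always be chosen, and Lemma~\ref{lem:round}(i) applies to it.

\emph{Safety.} Suppose the algorithm returns $v$, and let $S$ be an optimal cover. Its indicator
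vector has cost at most $f$ and lies outside $Q$, so it violates one of the other two
constraints. If $c(S)>c(V)/(\rho+\eps)$, then the cover $V\setminus\{v\}$ costs less than
$(\rho+\eps)\OPT(I)$. Otherwise the last constraint fails, and Lemma~\ref{lem:round}(i) gives
\[
 \OPT(I-v)<(\rho+\eps/2)\,\OPT(I)+\eps/2\le(\rho+\eps)\,\OPT(I).
\]

\emph{Termination.} Let $\Phi(y,y')=\sum_zc_z\,g(y_z,y'_z)\ge0$. Consider a round that does not
return. We have $x\le y''\le(1+\eta)x$ and $c(x)\ge1$. By Lemma~\ref{lem:round}(ii), the
monotonicity of $F$, and the last constraint of $Q$,
\begin{align*}
 \Phi(y,y')-\Phi(y',y'')&\ge\sum_zc_zF(y_z,y'_z,y''_z)-\rho\,c(y'')\\
 &\ge\big(\rho+\eps/2-\rho(1+\eta)\big)\,c(x)\ \ge\ \eps/4 .
\end{align*}
After the first round the potential is at most $\rho\,c(y'')\le2\rho f\le2f^2$. There are
therefore at most $8f^2/\eps+2$ rounds. Each takes time polynomial in the length of its input,
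and their number is constant, so the total time is polynomial. \hfill$\square$

\end{document}
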